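# On the Almost-Sure Turing Incompleteness of Transformers with Many Chains of Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiao, Yu, Qiu and Gao (2026) proved that a randomly trained infinite-precision transformer almost surely fails to memorize a Turing machine that is sensitive to $O(n^\alpha)$ input symbols, $\alpha<1$. Their theorem requires the chain of thought (CoT) to come from a list of roughly $n^{(1-\alpha)/2}$ candidates or fewer. We strengthen it in two ways, in the same model. First, at every width $W\ge2$, lists of size $o(n)$ fail, whatever $\alpha$ and the depth are. This holds for every machine that is sensitive to $o(n)$ symbols or has infinitely many outputs. Second, for arithmetic, lists of size $\exp(n^{1/(W+2)})$ fail, even if only the output bias is random and even on random additions. Neither result restricts the length of the CoT.

## 1 Introduction

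Many constructions show that transformers with CoT can simulate Turing machines. They use carefully chosen weights, whereas training returns weights drawn from a distribution. It is therefore natural to ask which machines can be computed, on inputs of every length, by a set of weights of positive probability.

Qiao et al. (2026) studied this problem for softmax transformers with rotary position embedding (RoPE). Their main theorem gives Turing incompleteness in three settings: finite precision, a fixed confidence margin, and almost every choice of weights. The third setting needs neither rounding nor a margin. Instead, each input of length $n$ is assigned a list of at most $f(n)$ admissible CoTs. For depth $D$ and a machine sensitive to $O(n^\alpha)$ symbols, their Theorem 4.6 assumes

$$f(n)=o\!\left(n^{(1-\alpha)/2}\big/(\ln n)^{(D-1)/2}\right).\tag{1}$$

This never permits $\sqrt n$ CoTs, and the exponent vanishes as $\alpha\to1$.

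**Question 1. Is there a bound that depends neither on the sensitivity of the machine nor on the depth?**

We prove a linear bound, for a larger class of machines (Theorem 4.2).

**Theorem 1.1 (Informal).** *With $o(n)$ admissible CoTs, a randomly trained transformer almost surely fails to memorize any machine that is sensitive to $o(n)$ input symbols or has infinitely many outputs.*

A linear list is still small, since many computations can be written out in many ways. To rule out Turing completeness, however, one hard machine is enough.

**Question 2. Can polynomially many, or quasi-polynomially many, CoTs restore Turing completeness?**

They cannot (Theorems 5.1 and 5.2).

**Theorem 1.2 (Informal).** *With $\exp(n^{1/(W+2)})$ admissible CoTs, a transformer of width $W$ with a random output bias almost surely fails to memorize arithmetic. It even fails on almost all long additions.*

The table compares the list sizes for which memorization has probability zero.

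| Machine | Qiao et al. (2026) | This paper |
|---|---|---|
| Sensitive to $O(n^\alpha)$ symbols | condition (1) | $o(n)$ |
| Sensitive to $o(n)$ symbols | not covered | $o(n)$ |
| Infinitely many outputs | not covered | $o(n)$ |
| Arithmetic | $o(\sqrt n/(\ln n)^{(D-1)/2})$ | $\exp(O(n^{1/(W+2)}))$ |

Our contributions are the following.

1. We prove a structure theorem for greedy decoding. With high probability, an output that belongs to a list of size $o(n)$ consists of at most one loop, with a bounded beginning and a bounded end. This gives Theorem 1.1.
2. We raise the number of CoTs allowed in the almost-sure incompleteness theorem from below $\sqrt n$ to a stretched exponential, and prove an average-case version.
3. As a by-product, for arithmetic, we replace the fixed margin in the confidence theorem of Qiao et al. by a stretched-exponentially small one.

## 2 Related Work

**Turing completeness.** Pérez et al. (2021) and Merrill and Sabharwal (2024) simulate Turing machines with hard attention. For softmax attention, Jiang et al. (2025) use length-dependent scaling and a special relative encoding, Brösamle and Eckstein (2026) let the model grow with the context, and Yin and Gao (2026) feed hidden vectors back in place of tokens. These results construct particular weights. The closest work to ours is Qiao et al. (2026), and we know of no earlier improvement of (1). We use their model and their idea of confining a difference of two output biases to a short interval. Requiring a random model to answer from a short list is analogous to list replicability in learning theory (Dixon et al., 2023).

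**Continuity and averaging.** Hahn (2020) bounded the influence of one token under soft attention. Pasten et al. (2025) proved continuity of causal transformers in Hamming distance and derived limits on generation with a fixed margin. Our Lemma B.2 is a quantitative statement of this kind for an averaged model. Hu et al. (2026) average RoPE kernels along a repeated template. We average over the frequencies, on arbitrary words, and control the error by the Carleson–Hunt inequality.

**Compression of attention.** Replacing an exponential kernel by Taylor moments is standard (Greengard and Strain, 1991; Alman and Song, 2023; Chen et al., 2026). Lemma D.2 applies this known method through all layers. What we add is its combination with a measure estimate that is independent of the CoT length.

## 3 Notation, Model, and Basic Assumptions

### 3.1 Autoregressive Transformer

Let $\Sigma$ be a vocabulary of $L$ tokens and let $\sigma_0\notin\Sigma$ be the end token. We write $w_{i..j}$ for a subword and $w_{\le j}$ for a prefix. Fix the depth $D$, the width $W$ and the number of heads, and put $d=\lceil W/2\rceil$.

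For $\varphi\in\mathbb R^d$, let $A(\varphi)$ be the upper left $W\times W$ part of the block-diagonal matrix of plane rotations by $\varphi_1,\dots,\varphi_d$. Let $\omega\in\mathbb R^d$ be the RoPE frequencies. A head with matrices $Q,K,V$ has kernel

$$\kappa(g,g',\varphi)=\exp\big(gQA(\varphi)Kg'^{\top}\big).$$

On a word $w$, the initial states are the embeddings $g_j=e_{w_j}\in\mathbb R^W$. Each layer computes

$$h_j=g_j+\sum_{\text{heads}}\frac{\sum_{i\le j}\kappa(g_j,g_i,(j-i)\omega)\,g_i}{\sum_{i\le j}\kappa(g_j,g_i,(j-i)\omega)}\,V$$

and replaces $g_j$ by $h_j+\mathrm{ReLU}(h_jE_1+b_1)E_2$. The logits are $\mathcal F(w)=g_{|w|}W_0+c\in\mathbb R^{L+1}$, where $g_{|w|}$ is the last state of the last layer and $c$ is the *output bias*.

Decoding is greedy, with ties broken in a fixed order. The output $\widehat{\mathcal F}(x)$ is the word generated before $\sigma_0$. As in Qiao et al. (2026), arithmetic is exact, and the parameter vector consists of all embeddings, matrices, biases and frequencies.

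### 3.2 Memorization with a CoT Rule

Let $\mathbb T$ be a Turing machine, and let $\#\in\Sigma$ be a delimiter that $\mathbb T$ does not use. An input is *stoppable* if $\mathbb T$ halts on it.

**Definition 3.1.** An *$f$-rule* $G$ assigns to each input $x$ a set $G(x)\subseteq\Sigma^*$ with $|G(x)|\le f(|x|)$. Let $M_G(\mathbb T)$ be the set of parameters such that, for every nonempty stoppable $x$,

$$\widehat{\mathcal F}(x)\in\mathcal Y(x):=\{g\,\#\,\mathbb T(x):g\in G(x)\}.$$

The rule is arbitrary. It need not be computable, and its words may have any length. Random training is modelled, as in Qiao et al. (2026), by an absolutely continuous distribution on the parameters. The next two classes are also theirs.

**Definition 3.2.** $\mathbb T$ is *non-tame* if, for some $\alpha<1$ and infinitely many $n$, two stoppable inputs of length $n$ have the same last symbol, differ in $O(n^\alpha)$ positions, and have different outputs. It is *non-converging* if, for some words $x,y,z$, the inputs $xy^kz$, $k\ge1$, are stoppable and have pairwise different outputs.

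The machine $\mathbb T_{\rm Arith}$, which evaluates decimal arithmetic expressions, belongs to both classes.

## 4 Memorization with Sublinearly Many CoTs Fails Almost Everywhere

We first describe the outputs that a short list can capture, and then derive the incompleteness result.

### 4.1 A Listed Output Has at Most One Switch

Let $|x|=n$, let $y$ be an output, and put $w=xy\sigma_0$. For $n\le j\le|xy|$, we say that *step $j$ reads $w_j$ and chooses $w_{j+1}$*.

**Definition 4.1.** Let $j^-$ be the latest step before $j$ that reads the same token as $j$, if there is one. Step $j$ is a *switch* if $j-j^-\le L$ and the two steps choose different tokens. These two tokens form the *pair* of the switch.

A generation that enters a loop needs a switch to leave it. The next proposition says that a short list is unlikely to predict more than one switch.

**Proposition 4.1.** *Let $W\ge2$ and let the parameters have an absolutely continuous distribution. For each $n$, fix an input of length $n$ and a list of $o(n)$ outputs. The probability that the actual output is in the list and has at least two switches tends to zero.*

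*Proof idea.* With random frequencies, the transformer is within about $n^{-1/2}$ of an averaged transformer whose logits move slowly. Each switch therefore confines a bias difference to an interval of that length. Two independent constraints of this kind have probability $O(1/n)$, which allows a union bound over the list. The main work is to exclude several switches that all impose the same constraint. The complete proof is in Appendices B and C.

### 4.2 Turing Incompleteness under a Linear Bound

Identify each token with a unit vector of $\mathbb R^\Sigma$. For two words, or more generally two sequences of probability vectors, define

$$\operatorname{disc}_n(\pi,\pi')=\frac1n\max_{j\le n}\Big\|\sum_{i\le j}(\pi_i-\pi'_i)\Big\|_1 .$$

Words that differ in $k$ positions have discrepancy at most $2k/n$.

**Theorem 4.2.** *Let $W\ge2$ and let $G$ be an $f$-rule with $f(n)=o(n)$. Suppose $M_G(\mathbb T)$ has positive Lebesgue measure. Then there are $\delta>0$ and $n_0$ such that, for all stoppable $x,x'$ of length $n\ge n_0$:*

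*(a) $|\mathbb T(x)|<2L$;*

*(b) if $x_n=x'_n$ and $\operatorname{disc}_n(x,x')\le\delta$, then $\mathbb T(x)=\mathbb T(x')$.*

*Proof idea.* By Proposition 4.1, the output runs through at most one loop and then stops. The time at which it leaves the loop is unpredictable, so the answer must lie in the bounded final part. Nearby inputs enter the same loop and leave it in the same way. The complete proof is in Appendix C.

**Corollary 4.3.** *Let $W\ge2$ and $f(n)=o(n)$. If $\mathbb T$ is non-tame or non-converging, then $M_G(\mathbb T)$ has probability zero for every $f$-rule $G$ and every absolutely continuous distribution.*

*Proof.* A non-converging machine violates (a), and a non-tame machine violates (b). ∎

Qiao et al. treat non-converging machines only at finite precision. Corollary 4.3 covers both of their classes at infinite precision.

**Remark 4.1.** If $\mathbb T$ always halts, we can apply (b) one position at a time. Under the hypotheses of Theorem 4.2, its output on long inputs then depends only on the length and the last symbol.

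## 5 Arithmetic Needs Stretched-Exponentially Many CoTs

In this section only the output bias is random. All other parameters, including the frequencies, may have any fixed values.

**Definition 5.1.** A set of words of a common length is *$n$-separated* if, for any two of its words $x\ne x'$, there is a word $z$ such that $xz$ and $x'z$ are stoppable, have length $n$, and have different outputs. Let $N_{\mathbb T}(n)$ be the largest size of such a set.

The inputs "$k+0$" show that $N_{\mathbb T}(n)\ge9^{n-2}$ for arithmetic. The number can also be exponential when the answer is a single bit: for binary palindromes it is at least $2^{\lfloor n/2\rfloor}$.

**Theorem 5.1.** *Let $G$ be an $f$-rule. Suppose that, along some sequence of lengths,*

$$N_{\mathbb T}(n)\to\infty\quad\text{and}\quad f(n)\le\exp\Big(O\big((\ln N_{\mathbb T}(n))^{1/(2d+1)}\big)\Big).$$

*Then, for every value of the other parameters, the biases $c$ for which $\mathcal F\in M_G(\mathbb T)$ form a null set. In particular, this holds for $\mathbb T_{\rm Arith}$ whenever $f(n)\le\exp(O(n^{1/(2d+1)}))$.*

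Note that $2d+1\le W+2$. By Tonelli's theorem, $M_G(\mathbb T)$ also has probability zero under every absolutely continuous distribution.

The failure is not confined to rare inputs.

**Theorem 5.2.** *Let $\gamma>0$. For infinitely many $n$, let $\mathcal D_n$ be a distribution on stoppable inputs of length $n$ under which no answer has probability above $e^{-\gamma n}$. Let $G$ be an $f$-rule with $f(n)\le\exp(O(n^{1/(2d+1)}))$. For every value of the other parameters, almost every $c$, and all sufficiently large such $n$,*

$$\Pr_{x\sim\mathcal D_n}\big[\widehat{\mathcal F}(x)\in\mathcal Y(x)\big]\le\exp\big(-n^{1/(2d+1)}\big).$$

The hypothesis holds, for example, for the sum of two independent uniform $k$-digit numbers.

The same argument bounds the confidence of every transformer, with no restriction on its CoT.

**Corollary 5.3.** *Suppose $\mathcal F$ answers every arithmetic input correctly. For every $\Lambda>0$ and all large $n$, some input of length $n$ has a non-final step whose two largest logits differ by at most $\exp(-\Lambda n^{1/(2d+1)})$.*

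*Proof idea.* Up to error $e^{-m}$, a prefix affects all later logits through only $o(m^{2d+1})$ bits. Hence two separated inputs are almost indistinguishable, and the transformer needs a margin of order $e^{-m}$ to tell them apart. A given output, however long, is produced with such a margin only on a set of biases of measure $O(e^{-m})$. The complete proofs of all three statements are in Appendix D.

## 6 Conclusions

Almost-sure Turing incompleteness holds under a much weaker restriction on CoTs than (1). Sublinear lists fail on every non-tame or non-converging machine, and stretched-exponential lists fail on arithmetic.

**Limitations.** We weaken the restriction on the number of CoTs but do not remove it, and we do not claim that either bound is optimal. Theorem 4.2 needs $W\ge2$ and uses the randomness of the frequencies, which is part of the hypothesis of Qiao et al. For $W=1$ or frozen frequencies, Remark D.1 still squares the bound in (1), and Section 5 applies unchanged.

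## Appendix A. Detailed Notation

The logits are continuous in the parameters. Hence each event $\widehat{\mathcal F}(x)=y$ is Borel, and so is $M_G(\mathbb T)$.

Fix an integer $R\ge1$. Let $\mathbb P$ be the law under which all parameters are independent, the frequencies are uniform on $[0,2\pi]$, and the others are uniform on $[-R,R]$. The model is $2\pi$-periodic in each frequency, so it suffices to prove the results of Section 4 for $\mathbb P$, for every $R$.

The letter $C$ denotes constants that depend only on the architecture and $R$, and may change from line to line. We use two elementary facts.

**(F1) Boundedness.** Attention takes convex combinations, so all states have norm at most $C$. On this ball, $1/C\le\kappa\le C$, and each derivative of $\kappa$ is bounded. Define the *head sum* at position $j$ by

$$\frac1j\sum_{i\le j}\kappa(g_j,g_i,(j-i)\omega)\,(1,g_i)\in\mathbb R^{1+W}.$$

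Its first coordinate is at least $1/C$. Therefore the new state at $j$ is a $C$-Lipschitz function of the old state at $j$ and the head sums at $j$.

**(F2) Bias differences.** For $a\ne b$, the variable $c_a-c_b$ has bounded density and bounded support. The same holds for the joint law of $c_a-c_b$ and $c_{a'}-c_{b'}$ when $\{a',b'\}$ is a different pair, because the two linear forms are linearly independent.

## Appendix B. The Averaged Transformer

Let $\bar\kappa(g,g')$ be the mean of $\kappa(g,g',\varphi)$ over $\varphi\in[0,2\pi]^d$. Let $\pi$ be a sequence of probability vectors on $\Sigma$, for example a word.

The *averaged transformer* has a state $\bar g_j(r)$ for every position $j$ and every token $r$. Initially $\bar g_j(r)=e_r$. Each layer performs the usual update, with head sum

$$\frac1j\sum_{i\le j}\sum_{a\in\Sigma}\pi_i(a)\,\bar\kappa\big(\bar g_j(r),\bar g_i(a)\big)\,\big(1,\bar g_i(a)\big).$$

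Let $\Gamma_j^\pi(r)$ be the last-layer state $\bar g_j(r)$ multiplied by $W_0$. It depends on neither $\omega$ nor $c$, and it depends on $\pi$ only through $\pi_{\le j}$. If $\pi$ is constant, then $\Gamma_j^\pi$ is independent of $j$. Fact (F1) holds for this model too. Norms of $\Gamma_j^\pi$ are maxima over $r$ and over coordinates.

### B.1 Continuity

**Lemma B.1.** *For $j\le j'$, in every layer, $\|\bar g_{j'}(r)-\bar g_j(r)\|\le C(1-j/j')$. The same bound holds for $\Gamma^\pi$.*

*Proof.* Induct on the layer. In a head sum, changing the query costs $C(1-j/j')$ by induction. Adding $j'-j$ bounded terms and renormalizing costs the same. Apply (F1). ∎

We record a consequence. Let $\psi$ be a function on the ball of states whose supremum and Lipschitz constant are at most $1$. For complex numbers $\alpha_i(a)$, put $s_j=j^{-1}\sum_a\big|\sum_{i\le j}\alpha_i(a)\big|$. Lemma B.1 gives $|\psi(\bar g_{i+1}(a))-\psi(\bar g_i(a))|\le C/i$. Summation by parts then yields

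$$\Big|\frac1j\sum_{i\le j}\sum_a\alpha_i(a)\psi(\bar g_i(a))\Big|\le C\Big(s_j+\frac1j\sum_{i\le j}s_i\Big).\tag{2}$$

Given $n$, we use the weights $\rho_j=\max\{1,(n/j)^{3/4}\}$. They satisfy

$$\frac1j\sum_{i\le j}\rho_i\le4\rho_j.\tag{3}$$

**Lemma B.2.** $\|\Gamma_n^\pi-\Gamma_n^{\pi'}\|\le C\operatorname{disc}_n(\pi,\pi')^{3/4}$.

*Proof.* Let $t$ be the discrepancy and take $\alpha_i=\pi_i-\pi'_i$. For $j\le n$,

$$s_j\le\min\{2,tn/j\}\le2t^{3/4}\rho_j.$$

We show by induction on the layer that the states at each $j\le n$ differ by at most $Ct^{3/4}\rho_j$. In a head sum, first replace the states for $\pi$ by those for $\pi'$. By induction and (3), this costs $Ct^{3/4}\rho_j$. Then replace the weights $\pi_i$ by $\pi'_i$. By (2) and (3), this costs the same. Apply (F1), and note that $\rho_n=1$. ∎

### B.2 Random Frequencies Average Out

Write $\mathbf i=\sqrt{-1}$. We use the Carleson–Hunt inequality (Carleson, 1966; Hunt, 1968): there is an absolute constant $C$ such that, for all $J$ and all complex $a_1,\dots,a_J$,

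$$\frac1{2\pi}\int_0^{2\pi}\max_{j\le J}\Big|\sum_{k\le j}a_ke^{-\mathbf ikt}\Big|^2dt\le C\sum_{k\le J}|a_k|^2 .$$

**Lemma B.3.** *Fix $n$ and a finite or infinite word $w$. There is a random variable $Z_w\ge n^{-1/2}$, depending only on $\omega$, such that $\mathbb EZ_w^2\le C/n$ and*

$$\|\mathcal F(w_{\le j})-\Gamma_j^w(w_j)-c\|_\infty\le Z_w\qquad\text{for all }n\le j\le|w|.$$

*Proof.* For $\xi\in\mathbb Z^d\setminus\{0\}$ and $a\in\Sigma$, put

$$Z_{\xi,a}=\sup_j\frac1{j\rho_j}\Big|\sum_{k\le j:\,w_k=a}e^{-\mathbf ik\,\xi\cdot\omega}\Big| .$$

The angle $\xi\cdot\omega$ is uniform modulo $2\pi$, and $j\rho_j$ is increasing. Applying the Carleson–Hunt inequality on each dyadic range gives

$$\mathbb EZ_{\xi,a}^2\le C\sum_{J=1,2,4,\dots}\frac1{J\rho_J^2}=C\sum_{J\le n}\frac{J^{1/2}}{n^{3/2}}+C\sum_{J>n}\frac1J\le\frac Cn,$$

where all sums run over powers of two. Let $Z=\sum_{\xi\ne0}\sum_a(1+|\xi|)^{-d-1}Z_{\xi,a}$. By Minkowski's inequality, $\mathbb EZ^2\le C/n$.

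We show by induction on the layer that $\|g_j-\bar g_j(w_j)\|\le CZ\rho_j$ for all $j$. Expand

$$\kappa(g,g',\varphi)(1,g')=\sum_{\xi\in\mathbb Z^d}\psi_\xi(g,g')\,e^{\mathbf i\xi\cdot\varphi}.$$

Integration by parts in $\varphi$ shows that the supremum and the Lipschitz constant of $\psi_\xi$ are at most $C(1+|\xi|)^{-d-1}$.

In a true head sum, replace each $g_i$ by $\bar g_i(w_i)$. By induction and (3), this costs $CZ\rho_j$. Now insert the expansion with $\varphi=(j-i)\omega$. The term $\xi=0$ is the averaged head sum. By (2) and (3), a term $\xi\ne0$ has norm at most $C(1+|\xi|)^{-d-1}\rho_j\sum_aZ_{\xi,a}$. These terms sum to at most $CZ\rho_j$, and (F1) completes the induction.

Since $\rho_j=1$ for $j\ge n$, we may take $Z_w=CZ+n^{-1/2}$. ∎

### B.3 A Small-Ball Estimate

Let $k(s,r)=\bar\kappa(e_s,e_r)$ for the first head of the first layer. The attention mean of this head in the averaged model is

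$$m_j^w(s)=\frac1{\nu_j}\sum_{i\le j}k(s,w_i)e_{w_i},\qquad\nu_j=\sum_{i\le j}k(s,w_i).$$

It depends only on the embeddings and on this head's $Q$ and $K$. We call these the *first parameters*.

**Lemma B.4.** *Let $W\ge2$. Fix $w$, positions $j,j'$, tokens $r,r'$, and output coordinates $a\ne b$. Put*

$$\Delta=\|e_r-e_{r'}\|+\|m_j^w(r)-m_{j'}^w(r')\|,\qquad \Xi=\Gamma_j^w(r)-\Gamma_{j'}^w(r').$$

*Conditionally on the first parameters, $\mathbb P(|\Xi_b-\Xi_a|\le t)\le Ct/\Delta$ for every $t>0$.*

*Proof.* Let $p,q$ be fixed row vectors, and let $E$ be a matrix with $W$ columns and independent entries uniform on $[-R,R]$. We claim that

$$\mathbb E\|p+qE\|^{-1}\le C/(\|p\|+\|q\|).\tag{4}$$

Let $C_0$ bound the operator norm of $E$. If $\|q\|\le\|p\|/(2C_0)$, then $\|p+qE\|\ge\|p\|/2$, and (4) follows. Otherwise, let $q_i$ be the entry of $q$ of largest modulus, and condition on all rows of $E$ except row $i$. Then $p+qE$ is uniform on a cube of side $2R|q_i|$. As $1/\|\cdot\|$ is locally integrable in dimension $W\ge2$, the expectation is at most $C/|q_i|$. This proves (4).

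Follow the difference $\bar g_j(r)-\bar g_{j'}(r')$ through the network. Each attention or feedforward sublayer changes the current difference $p$ to $p+qE$. Here $E$ is either the stack of the value matrices or the matrix $E_2$, and it is independent of $p$ and $q$. In the first sublayer, $\|p\|+\|q\|\ge\Delta$.

Applying (4) $2D$ times shows that the final difference $p$ satisfies $\mathbb E\|p\|^{-1}\le C/\Delta$. Given $p$, the randomness of $W_0$ gives $\Xi_b-\Xi_a$ a density of at most $C/\|p\|$. ∎

## Appendix C. Incompleteness with Sublinearly Many CoTs

Throughout, $W\ge2$, $|x|=n$, $w=xy\sigma_0$ and $M=|xy|$. The symbols $\Gamma^w$, $m^w$ and $Z_w$ refer to the word $xy$. We first note how loops behave.

**(P) Periodicity.** *Suppose $i\ge n$, the tokens $w_i,\dots,w_{i+p-1}$ are distinct, and $w_{i+p}=w_i$. Then there is a switch $j\ge i+p$. For the first such $j$, the word $w_{i..j}$ has period $p$, and $j^-=j-p$.*

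Indeed, if step $i+p$ is not a switch, the hypothesis holds again with $i+1$ in place of $i$. This cannot go on forever.

In particular, the tokens after the last switch are distinct. If there is no switch, then $w_n,\dots,w_M$ are distinct.

### C.1 Outputs That Impose Two Constraints

Suppose $\widehat{\mathcal F}(x)=y$, and steps $j<j'$ both read $s$ and choose $a\ne b$, in either order. The logit difference of $a$ and $b$ is nonnegative at one step and nonpositive at the other. Lemmas B.1 and B.3 give

$$\big|c_a-c_b-\big(\Gamma_{j'}^w(s)_b-\Gamma_{j'}^w(s)_a\big)\big|\le2Z_w+C(1-j/j').\tag{5}$$

At a switch, the right side is at most $CZ_w$. By (F2), every fixed $y$ that has a switch satisfies

$$\mathbb P\big(\widehat{\mathcal F}(x)=y\big)\le Cn^{-1/2}.\tag{6}$$

For $0<\delta<1$, call $y$ *$\delta$-costly* if one of the following holds.

1. Two switches have different pairs.
2. Two switches $j,j'$ have the same pair, and $\|e_{w_j}-e_{w_{j'}}\|+\|m_j^w(w_j)-m_{j'}^w(w_{j'})\|\ge\delta$.
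3. There are at least two switches, all with the same pair and all reading the same token $s$. Moreover, for the last two $j<j'$ and $\lambda=1-j/j'$, either $\lambda\le n^{-1/2}$ or $\|m_j^w(s)-m_{j'}^w(s)\|\ge\delta\lambda$.

For fixed $x$ and $y$, this property depends only on the first parameters.

**Lemma C.1.** *For fixed $x$ and $y$, $\ \mathbb P\big(\widehat{\mathcal F}(x)=y\text{ and }y\text{ is }\delta\text{-costly}\big)\le C/(\delta n)$.*

*Proof.* Condition on $\omega$ and the first parameters, and write $Z=Z_w$. By Lemma B.3, it suffices to bound the conditional probability by $CZ^2/\delta$.

*Case 1.* By (5), two different bias differences lie in intervals of length $CZ$ that do not depend on $c$. Fact (F2) gives the bound $CZ^2$.

*Case 2.* Let the pair be $\{a,b\}$. By (5), the values of $\Gamma_b-\Gamma_a$ at the two switches are both within $CZ$ of $c_a-c_b$. Hence they are within $CZ$ of each other. The latter event does not involve $c$, and it has probability at most $CZ/\delta$ by Lemma B.4. The constraint on $c_a-c_b$ contributes a further factor $CZ$.

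*Case 3.* Let the pair be $\{a,b\}$. Both tokens are chosen at steps before $j'$, so neither is $\sigma_0$. We find a constraint on a second pair.

Let $i'$ be the last position of $w$ that carries $a$ or $b$. Then $j'<i'\le M\le j'+L$. The same token occurs at some $i\in\{j^-+1,j+1\}$, and $i<i'$. Read $w$ forward from $i$ and from $i'$. Since $\sigma_0$ occurs only once, the two readings eventually disagree.

At the first disagreement, two steps in $[j-L,j'+L]$ read the same token and choose different tokens $a',b'$. The later choice is neither $a$ nor $b$, so $\{a',b'\}\ne\{a,b\}$. By (5), $c_{a'}-c_{b'}$ lies in an interval of length $C(Z+\lambda)$. Together with the constraint on $c_a-c_b$, this bounds the probability over $c$ by $CZ(Z+\lambda)$.

If $\lambda\le Z$, we are done. Otherwise $\lambda>n^{-1/2}$, so $\|m_j^w(s)-m_{j'}^w(s)\|\ge\delta\lambda$. As in Case 2, the parameters other than $c$ must then lie in an event of probability at most $CZ/(\delta\lambda)$. The product of the two bounds is at most $CZ^2/\delta$. ∎

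### C.2 Leaving the First Loop

For a nonempty set $S\subseteq\Sigma$, put

$$\mu_s(S)=\frac{\sum_{r\in S}k(s,r)e_r}{\sum_{r\in S}k(s,r)}.$$

We also apply $\mu_s$ to a word with distinct letters, meaning its set of letters. Along a word $w$, define

$$Y_j(S)=\nu_j\big(m_j^w(s)-\mu_s(S)\big)=\sum_{i\le j}k(s,w_i)\big(e_{w_i}-\mu_s(S)\big).\tag{7}$$

A block consisting of each letter of $S$ exactly once contributes zero to this sum.

Let $\mathcal N_\varepsilon$ be the event that $\|\mu_s(S)-\mu_s(S')\|\ge\varepsilon$ for all $s$ and all $S\ne S'$. Each such difference is real analytic in the first parameters. It is not identically zero, as one sees by taking $Q=0$. Hence $\mathbb P(\mathcal N_\varepsilon)\to1$ as $\varepsilon\to0$. Taking singletons shows that, on $\mathcal N_\varepsilon$, distinct tokens have embeddings at least $\varepsilon$ apart.

A *type* is a tuple $(v,u,s,b)$ with the following properties. The word $vu$ has distinct letters and begins with $x_n$. The token $s$ occurs in $u$. The token $b\in\Sigma\cup\{\sigma_0\}$ differs from the cyclic successor $a$ of $s$ in $u$. There are at most $C$ types. For each type, put

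$$z=x_{\le n-1}\,v\,u\,u\,u\cdots,\qquad X_j=\Gamma_j^z(s)_b-\Gamma_j^z(s)_a,\qquad\beta=c_a-c_b .$$

**Lemma C.2.** *Let $0<\eta<\varepsilon<1$ and $n\ge1/\eta$. There is an event of probability at most $C\sqrt\varepsilon+C_\varepsilon\eta$ outside which the following holds on $\mathcal N_\varepsilon$, for every type. Suppose $\tau\ge n$ satisfies*

$$X_\tau\ge\beta-\eta,\qquad\max_{n\le j\le\tau}X_j\le\beta+\eta,\tag{8}$$

*and let $N=\min\{j\ge n:X_j>\beta+\eta\}$. Then:*

*(i) $N$ exists and $\tau<N\le(1+\varepsilon)\tau$;*

*(ii) for every $r$ and every pair $\{a',b'\}\ne\{a,b\}$, the coordinates $a'$ and $b'$ of $\Gamma_N^z(r)+c$ differ by at least $\sqrt\varepsilon$;*

*(iii) $\|m_\tau^z(s)-\mu_s(S)\|>\eta$ for every $S$ other than the set of letters of $u$.*

*Here $C_\varepsilon$ may also depend on $\varepsilon$, but not on $x$, $n$ or $\eta$.*

*Proof.* Fix a type and all parameters except $c$.

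(i) Let $\pi$ be the constant sequence equal to the uniform distribution on the letters of $u$. Then $\operatorname{disc}_j(z,\pi)\le Cn/j$. By Lemma B.2, there are $X_\infty$, independent of $c$, and $\Lambda=\Lambda(\varepsilon)$ such that $|X_j-X_\infty|\le\varepsilon$ for $j\ge\Lambda n$. Exclude the event $|\beta-X_\infty|\le2\varepsilon$. Then (8) forces $\tau<\Lambda n$.

Consider the times $t_i=n(1+\varepsilon)^i$, $i\ge0$, up to the first one above $\Lambda n$. There are at most $C_\varepsilon$ of them. For each, exclude the event that $\beta$ is within $\eta$ of $\max_{n\le j\le t_i}X_j$. For the least $t_i\ge\tau$, this maximum is at least $\beta-\eta$, so it exceeds $\beta+\eta$. Thus $N\le t_i\le(1+\varepsilon)\tau$. Also $N>\tau$ by (8).

(ii) The time $N$ depends on $c$ only through $\beta$. For each $\beta$, the variable $c_{a'}-c_{b'}$ must avoid $L$ intervals of length $2\sqrt\varepsilon$. By (F2), the excluded probability is at most $C\sqrt\varepsilon$.

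(iii) Let $J$ be the set of $j\ge n$ with $\|m_j^z(s)-\mu_s(S)\|\le\eta$. It does not depend on $c$. Put $\ell=\|\mu_s(S)-\mu_s(u)\|\ge\varepsilon$. Along $z$, formula (7) gives $\|Y_j(u)-Y_{j'}(u)\|\le C$ for all $j,j'\ge n$. For $j<j'$ in $J$, it follows that

$$\nu_{j'}(\ell-\eta)\le\nu_j(\ell+\eta)+C.$$

Since $\nu_{j'}-\nu_j\ge(j'-j)/C$ and $\nu_{j'}\le Cj'$, we get $1-j/j'\le C\eta/\varepsilon$. By Lemma B.1, the values $X_j$, $j\in J$, lie in an interval of length $C\eta/\varepsilon$. If $\tau\in J$, then $\beta$ is within $\eta$ of that interval. This has probability at most $C\eta/\varepsilon$. ∎

### C.3 Proof of Proposition 4.1

Let $\mathcal Y$ be a list of at most $f(n)=o(n)$ outputs. We choose constants in the following order: $\varepsilon$ is small, $\eta$ is small in terms of $\varepsilon$, $\delta$ is small in terms of both, and $n$ is large in terms of all three.

Call the parameters *good for $(x,\mathcal Y)$* if:

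- **(G1)** $\mathcal N_\varepsilon$ and the conclusions of Lemma C.2 hold;
- **(G2)** $Z_{xy}\le\delta$ for every $y\in\mathcal Y$;
- **(G3)** $\widehat{\mathcal F}(x)$ is not a $\delta$-costly member of $\mathcal Y$;
- **(G4)** for every $r$, any two coordinates of $\Gamma_n^x(r)+c$ differ by at least $\sqrt\varepsilon$.

By Lemmas B.3, C.1 and C.2, Markov's inequality and (F2), the parameters fail to be good with probability at most

$$1-\mathbb P(\mathcal N_\varepsilon)+C\sqrt\varepsilon+C_\varepsilon\eta+\frac{Cf(n)}{\delta^2n}.\tag{9}$$

Our order of choices makes (9) arbitrarily small, uniformly in $x$ and $\mathcal Y$.

Assume that the parameters are good and that $y=\widehat{\mathcal F}(x)\in\mathcal Y$ has a switch. We show that it has only one.

**Step 1: the first switch.** The first repeated token in $w_n,w_{n+1},\dots$ determines a stem $v$ and a cycle $u$ of length $p$. Let $\tau$ be the first switch, and put $s=w_\tau$ and $b=w_{\tau+1}$. By (P), $(v,u,s,b)$ is a type and $w_{\le\tau}=z_{\le\tau}$.

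Step $\tau$ chooses $b$, so $X_\tau\ge\beta-2\delta$. Every $j\in[n,\tau]$ is within $L$ of a step before $\tau$ that reads $s$ and chooses $a$, so $X_j\le\beta+2\delta+C/n$. Thus (8) holds. Let $N$ be as in Lemma C.2.

**Step 2: only one choice is undecided.** Call a step that reads $r$ *close* if its logits differ from $\Gamma_N^z(r)+c$ by less than $\sqrt\varepsilon/2$ in every coordinate. Lemma C.2(ii) gives the following rule.

**(R)** *If two close steps read the same token and choose different tokens, these tokens are $a$ and $b$.*

Every step $j\in[\tau-L,(1+2\varepsilon)\tau]$ is close. To see this, compare $\Gamma_j^w$ with $\Gamma_\tau^w=\Gamma_\tau^z$ and then with $\Gamma_N^z$. By Lemma B.1, Lemma C.2(i) and (G2), the total error is at most $C\varepsilon$.

Let $U=w_{\tau-p+1..\tau}$. This is the rotation of $u$ that begins with $a$ and ends with $s$. Let $U'$ be the part of $w$ from $w_{\tau+1}=b$ through the next $s$, or through $\sigma_0$ if $s$ does not occur again.

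**(S)** *If $b$ occurs in $U$, then $U'$ is the suffix of $U$ that begins with $b$.*

Otherwise, apply (R) at the first disagreement of these two words. The suffix would have to continue with $a$ or $b$, but both have already occurred in $U$.

It follows that $U$ and $U'$ have different sets of letters: either $b\notin U$, or $a\notin U'$.

*For the rest of the proof, suppose that there are at least two switches.*

**Step 3: the first-layer mean at the switches.** By (G1), (G3) and $\delta<\varepsilon$, every switch reads $s$, has pair $\{a,b\}$, and has $m^w(s)$ within $\delta$ of $m_\tau^w(s)$. Also, the last two switches $j<j'$ satisfy

$$\lambda=1-j/j'>n^{-1/2},\qquad\|m_j^w(s)-m_{j'}^w(s)\|<\delta\lambda .$$

In particular, $j'-j>\sqrt n>L$. By (P), apart from at most $L$ initial tokens, $w_{j+1..j'}$ repeats a cycle of distinct letters. Let $S$ be its set of letters. By (7), $\|Y_{j'}(S)-Y_j(S)\|\le C$. Rearranging gives

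$$(\nu_{j'}-\nu_j)\,\|m_j^w(s)-\mu_s(S)\|\le\nu_{j'}\|m_j^w(s)-m_{j'}^w(s)\|+C .$$

Hence $\|m_j^w(s)-\mu_s(S)\|\le C\delta+Cn^{-1/2}$, and so $\|m_\tau^z(s)-\mu_s(S)\|\le C\delta\le\eta$. By Lemma C.2(iii), $S$ is the set of letters of $u$. Therefore, along $w$,

$$\|Y_i(u)\|\le C\delta i\qquad\text{at every switch }i.\tag{10}$$

**Step 4: only two blocks occur.** Cut $w_{\tau+1..M+1}$ into blocks after each occurrence of $s$. Each block has distinct letters, since otherwise (P) would give a switch that does not read $s$. The first block is $U'$. It ends with $s$, because a later switch reads $s$.

A block that starts at a position at most $N+L+1$ is produced by close steps. By (R), it begins with $a$ or $b$. It equals $U$ in the first case and $U'$ in the second: at a first disagreement, (R) would force one of the two words to repeat its first letter.

So the generation continues past $N$. There is an $i\in[N,N+L]$ with $w_i=s$, and all blocks through the one starting at $i+1$ are $U$ or $U'$. If that block is $U$, put $N'=i$. If it is $U'$, then by (P) it repeats until the next switch, and we let $N'$ be that switch.

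In both cases, step $N'$ reads $s$ and chooses $a$, and $w_{\tau+1..N'}$ is a concatenation of copies of $U$ and $U'$. Let $B\ge1$ be the number of copies of $U'$. Then $0\le N'-N\le L(B+1)$.

**Step 5: the contradiction.** Let $i'$ be the position at which the last of these $B$ copies ends. Step $i'$ chooses $a$, whereas the previous step that reads $s$ chose $b$. So $i'$ is a switch. By (7),

$$Y_{i'}(u)-Y_\tau(u)=B\Big(\sum_{r\in U'}k(s,r)\Big)\big(\mu_s(U')-\mu_s(U)\big).$$

Since $U$ and $U'$ have different sets of letters, this vector has norm at least $B\varepsilon/C$. By (10), $B\le C\delta N'/\varepsilon$.

The words $w$ and $z$ agree through position $\tau$. After that, up to $N'$, $z$ repeats $U$, and so does $w$ except for $B$ blocks. Therefore

$$\operatorname{disc}_{N'}(w,z)\le C\delta/\varepsilon,\qquad1-N/N'\le C\delta/\varepsilon .$$

By Lemmas B.1 and B.2 and (G2),

$$\mathcal F(w_{\le N'})_b-\mathcal F(w_{\le N'})_a\ge X_N-\beta-C(\delta/\varepsilon)^{3/4}>\eta-C(\delta/\varepsilon)^{3/4}>0 .$$

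But step $N'$ chooses $a$. This contradiction proves Proposition 4.1. ∎

### C.4 Proof of Theorem 4.2

Choose $R$ such that $\mathbb P(M_G(\mathbb T))>0$. For a stoppable $x$, take $\mathcal Y=\mathcal Y(x)$ and add one condition to goodness:

- **(G5)** $\widehat{\mathcal F}(x)$ is not a word $g\,\#\,\mathbb T(x)$ that has a switch and satisfies $|g|<L$.

There are at most $C$ such words. By (6), this adds at most $Cn^{-1/2}$ to (9).

Choose $\varepsilon,\eta,\delta,n_0$ so that the total failure probability is below $\mathbb P(M_G(\mathbb T))/2$ for $n\ge n_0$. Then, for any stoppable $x,x'$ of length $n\ge n_0$, some parameter vector in $M_G(\mathbb T)$ is good for both. Fix such a vector. By Appendix C.3, each of the two outputs has at most one switch.

**Proof of (a).** If the output on $x$ has no switch, it has fewer than $L$ tokens.

Otherwise, use the notation of Steps 1 and 2, and call $w_{\tau+1..M}$ the *tail*. The tail has distinct letters. If $\#$ occurred neither in $U$ nor in the tail, its last occurrence would be in $v$, contrary to (G5). So the answer is the part of $U\cdot\text{tail}$ after the last $\#$. Its length is less than $2L$.

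**Proof of (b).** Let $x_n=x'_n$ and $\operatorname{disc}_n(x,x')\le\delta$. Appending the same word to both inputs does not increase the discrepancy. By Lemma B.2, the averaged logits along a common continuation differ by at most $C\delta^{3/4}$.

In both runs, any of the first $L+1$ steps that reads $r$ has logits within $C\delta^{3/4}$ of $\Gamma_n^x(r)+c$. By (G4), the two runs make the same choices during these steps. If they end before a token repeats, the outputs coincide.

Otherwise they have the same $v$ and $u$, and each has exactly one switch. Call these switches $\tau$ and $\tau'$. By symmetry, assume $\tau\le\tau'$. Take $s,a,b,N,U$ and the notion of a close step from the run on $x$.

We claim that $\tau'\le N+L$. If not, the run on $x'$ has a step in $[N,N+L]$, before $\tau'$, that reads $s$ and chooses $a$. At that step, the logit of $b$ exceeds that of $a$ by at least $X_N-\beta-C\delta^{3/4}>0$. This is impossible.

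Thus $\tau\le\tau'\le(1+\varepsilon)\tau+L$. By Lemmas B.1 and B.2 and (G2), the steps of the second run within $L$ of $\tau'$ are close. So (R) applies to them as well, including in comparison with steps of the first run.

Next, $b\notin U$. Otherwise (S) would make $s$ recur after $\tau$, and (P) would give a second switch. By (R), the switch $\tau'$ has pair $\{a,b\}$. Step $\tau'-p$ chooses a letter of $u$, which must therefore be $a$. Hence step $\tau'$ reads $s$ and chooses $b$, and the last $p$ tokens through position $\tau'$ form $U$.

After their switches, both runs continue with $b$ and then repeat no token. At a first disagreement, (R) would make one of them choose $b$ again. So the tails are equal. Both outputs end with the same word $U\cdot\text{tail}$, which contains $\#$ by the proof of (a). Therefore $\mathbb T(x)=\mathbb T(x')$. ∎

## Appendix D. Incompleteness with Stretched-Exponentially Many CoTs

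Fix all parameters except $c$, and write $\mathcal F=\mathcal F^0+c$. Let $c$ be uniform on $[-R,R]^{L+1}$, with $R$ arbitrary. Constants may now depend on the fixed parameters.

The *margin* of a finite run is the smallest gap between the two largest logits over its steps, including the final step.

### D.1 The Measure of a Small Margin

**Lemma D.1.** *For all $x$, $y$ and $t>0$, the probability that $\widehat{\mathcal F}(x)=y$ with margin at most $t$ is at most $L(L+1)t/(2R)$.*

*Proof.* Let $w=xy\sigma_0$. For each token $a$ chosen in this run and each $b\ne a$, let $t_{ab}$ be the maximum of $\mathcal F^0(w_{\le j})_b-\mathcal F^0(w_{\le j})_a$ over the steps $j$ that choose $a$. This number does not depend on $c$.

If the output is $y$, the margin equals $\min_{a,b}(c_a-c_b-t_{ab})\ge0$. So one of at most $L(L+1)$ differences $c_a-c_b$ lies in $[t_{ab},t_{ab}+t]$. Each such difference has density at most $1/(2R)$. ∎

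**Remark D.1.** Corollary 4.3 of Qiao et al. (2026) states that changing $k$ non-final tokens of a word of length $n$ changes the logits by $O(k(\ln n)^{D-1}/n)$. If both runs on a non-tame pair of length $n$ are correct, they must diverge, so they have margin $O(n^{\alpha-1}(\ln n)^{D-1})$. Lemma D.1 and a union bound over one list then give probability zero whenever $f(n)=o(n^{1-\alpha}/(\ln n)^{D-1})$. This holds at every width and uses only a random bias.

### D.2 Compressing a Prefix

**Lemma D.2.** *For every $\gamma>0$ there is an $m_0$ with the following property. For all $m\ge m_0$ and all $n$, the set $\Sigma^n$ can be divided into at most $\exp(\gamma m^{2d+1})$ classes such that any $x,x'$ in one class satisfy*

$$\|\mathcal F^0(xz)-\mathcal F^0(x'z)\|_\infty\le e^{-m}\qquad\text{for every }z\in\Sigma^* .$$

*Proof.* Let $P(\varphi)$ consist of the first $W$ rows of the $2d\times2d$ block rotation matrix. Then $A((j-i)\omega)=P(j\omega)P(i\omega)^\top$. So each attention score is an inner product $q_j\cdot k_i$ in $\mathbb R^{2d}$. Here $q_j$ is a uniformly bounded linear function of $g_j$, and $k_i$ is one of $g_i$. Rescale so that $\|k_i\|_\infty\le1$ and $\|q_j\|_1\le C$.

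For each layer, head and multi-index $I\in\mathbb N^{2d}$, define

$$\mathsf M_I(x)=\frac1n\sum_{i\le n}k_i^I\,(1,g_i).$$

These vectors have norm at most $C$. By causality, they do not depend on the continuation $z$. At a position $j>n$, the prefix contributes

$$\frac nj\sum_I\frac{q_j^I}{I!}\,\mathsf M_I(x)\tag{11}$$

to the head sum. Moreover, $\sum_{|I|=t}|q_j^I|/I!\le C^t/t!$.

Fix a small $\gamma'>0$ and put $r=\lceil\gamma'm\rceil$. For large $m$, the terms of (11) with $|I|>r$ have total norm at most $e^{-2m}$.

Classify $x$ by rounding, to multiples of $e^{-2m}$, all coordinates of $\mathcal F^0(x)$ and of the vectors $\mathsf M_I(x)$ with $|I|\le r$. There are at most $C(r+1)^{2d}$ coordinates, and each has at most $e^{3m}$ rounded values. So the logarithm of the number of classes is at most $Cm(\gamma'm+2)^{2d}$. For small $\gamma'$ and large $m$, this is at most $\gamma m^{2d+1}$.

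Let $x,x'$ be in one class. The claim for empty $z$ follows from the rounding of $\mathcal F^0$. For nonempty $z$, let $\Delta_\ell$ be the largest distance between corresponding states after layer $\ell$, over the positions $j>n$. Then $\Delta_0=0$.

For a common query, the two expressions (11) differ by at most $Ce^{-2m}$. Changing the query and the states of the continuation changes a head sum by at most $C\Delta_{\ell-1}$. By (F1),

$$\Delta_\ell\le C(\Delta_{\ell-1}+e^{-2m}).$$

After $D$ layers, the logits differ by at most $Ce^{-2m}\le e^{-m}$. ∎

The classes do not depend on $c$. We use them through the following observation.

**(M)** *Let $x,x'$ be in one class. If the run on $xz$ is finite and has margin above $2e^{-m}$, then the run on $x'z$ gives the same output.*

This follows by induction on the steps.

### D.3 Proofs of the Results of Section 5

**Proof of Theorem 5.1.** Work along the given sequence of lengths. Put $m=\Lambda(\ln N_{\mathbb T}(n))^{1/(2d+1)}$, with the constant $\Lambda$ so large that $f(n)\le e^{m/2}$. Apply Lemma D.2 with $\gamma=1/(2\Lambda^{2d+1})$ to the common length of a largest $n$-separated set.

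For large $n$, there are at most $\sqrt{N_{\mathbb T}(n)}<N_{\mathbb T}(n)$ classes. So two words $x,x'$ of the set share a class. Let $z$ separate them. These three words do not depend on $c$.

If $\mathcal F\in M_G(\mathbb T)$, the outputs on $xz$ and $x'z$ differ. By (M), the run on $xz$ then produces a member of $\mathcal Y(xz)$ with margin at most $2e^{-m}$. By Lemma D.1, this has probability at most

$$Cf(n)e^{-m}\le Ce^{-m/2},$$

which tends to zero. As $R$ is arbitrary, the set of biases is null. ∎

**Proof of Theorem 5.2.** Put $t=n^{1/(2d+1)}$ and $m=\Lambda t$, with the constant $\Lambda$ so large that $f(n)\le e^{m-2t}$. For large $n$, Lemma D.2 divides $\Sigma^n$ into at most $e^{\gamma n/2}$ classes.

By (M), for each $c$, at most one answer per class is produced with margin above $2e^{-m}$. So the inputs answered correctly with such a margin have $\mathcal D_n$-mass at most $e^{\gamma n/2}e^{-\gamma n}$. For large $n$, this is at most $e^{-t}/2$.

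Now consider the inputs $x$ whose output lies in $\mathcal Y(x)$ and has margin at most $2e^{-m}$. By Lemma D.1, their mass has expectation at most $Cf(n)e^{-m}\le Ce^{-2t}$ over $c$. By Markov's inequality, it exceeds $e^{-t}/2$ with probability at most $Ce^{-t}$. These probabilities are summable over $n$, and the Borel–Cantelli lemma completes the proof. ∎

**Proof of Corollary 5.3.** Put $m=(\Lambda+1)n^{1/(2d+1)}$. For large $n$, Lemma D.2 gives fewer than $9^{n-2}$ classes. So two different inputs "$k+0$" of length $n$ share a class. Their runs must disagree. At the first disagreement, the two largest logits in each run differ by at most $2e^{-m}\le\exp(-\Lambda n^{1/(2d+1)})$. At least one of the two runs does not choose $\sigma_0$ at that step. ∎
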